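\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Cc{\mathcal{C}}
\def\Sc{\mathcal{S}}
\def\Vc{\mathcal{V}}
\def\Tsf{\mathsf{T}}
\def\defn{\coloneqq}
\def\xbar{\overline{x}}
\def\eapp{\varepsilon_{\mathrm{app}}}
\def\esto{\varepsilon_{\mathrm{sto}}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\tip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\DeclareMathOperator{\Lip}{Lip}

\title{Global Optimality in Online Deep Equilibrium Learning\\for Linear Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep Equilibrium Models (DEQ) train the denoiser inside Regularization by Denoising (RED) end-to-end, and the online method ODER of Liu et al.\ does so with minibatches of measurements. However, the training loss is nonconvex, and the guarantees for ODER and for later stochastic bilevel methods concern approximate stationarity. We prove global guarantees for linear inverse problems. The reconstruction maps of all contractive denoisers turn out to form a convex set. Using this structure, we show that the last iterate of projected ODER converges linearly to the smallest loss of any admissible denoiser, up to a sampling error and an explicit approximation error of the architecture. Both errors can be made arbitrarily small for linear denoisers and for Fourier-feature networks, even with one measurement block per minibatch. With no condition on an architecture, a second online method finds a denoiser within $\epsilon$ of the global optimum on $p$ training images using $O(p/\epsilon^2)$ block evaluations, whatever the image size and the number of measurements. We prove that this order is optimal.
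\end{abstract}

\section{Introduction}

Many imaging algorithms combine a physical measurement model with a learned denoiser. \emph{Plug-and-Play Priors (PnP)}~\cite{pnp} and \emph{Regularization by Denoising (RED)}~\cite{red} define the reconstruction as a fixed point of an operator built from the two. \emph{Deep Equilibrium Models (DEQ)}~\cite{bai} differentiate through that fixed point, so that the denoiser can be fitted to the final reconstruction error~\cite{gilton}.

Liu et al.~\cite{oder} introduced \emph{Online Deep Equilibrium RED (ODER)}, in which each layer uses $w$ randomly chosen measurement blocks out of $b$. Their main result~\cite[Theorem~3]{oder} concerns $T$ steps of \emph{stochastic gradient descent (SGD)} with learning rate $\beta$ on the training loss $\ell$:
\begin{equation}
\label{eq:old}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\ell(\theta^t)\|^2\le\frac{2(\ell(\theta^0)-\min\ell)}{\beta T}+O\Big(\frac1{\sqrt w}\Big)+O(\beta).
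\end{equation}
Later methods make the gradient small at a lower cost~\cite{grazzi,csbo}. None of these bounds says how large the loss is at the point that is reached. The loss is in general nonconvex even for a denoiser that is linear in its weights, because the equilibrium depends nonlinearly on the denoiser.

This paper strengthens~\eqref{eq:old} from stationarity to \emph{global optimality} when the training images share one linear measurement operator, as they do in the three applications of~\cite{oder}. Theorem~\ref{thm:convex} shows that training over all contractive denoisers is equivalent to a convex program. Theorem~\ref{thm:pl} bounds the global optimality gap of an architecture by its stationarity measure plus an approximation error. Theorem~\ref{thm:main} is the counterpart of~\eqref{eq:old}. It bounds the global gap of the \emph{last} iterate, with a transient that decays exponentially in $T$ and a minibatch term of order $1/w$. Theorem~\ref{thm:opt} removes the approximation error by leaving the architecture free, and shows that the measurement complexity of global training is $\Theta(p/\epsilon^2)$.

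The proofs of the four theorems are in the supplement.

\section{Background}

\textbf{RED and DEQ.} Given a data-fidelity term $g$, a denoiser $D:\R^n\to\R^n$ and $\tau>0$, RED returns the solution $\xbar$ of
\begin{equation}
\label{eq:red}
\nabla g(\xbar)+\tau(\xbar-D(\xbar))=0 .
\end{equation}
The solution exists and is unique if $g$ is smooth and convex and $D$ is a contraction, which is the setting of~\cite{oder}. DEQ obtains the gradient of a loss on $\xbar$ from a linear adjoint equation, without storing the iterates that produced $\xbar$.

\medskip\noindent
\textbf{Stochastic bilevel optimization.} DEQ training is a bilevel problem~\cite{ghadimi} with one lower-level problem per image. For a contractive lower level, Grazzi et al.~\cite{grazzi} estimate the gradient with mean squared error inversely proportional to the number of samples, and reach gradient norm $\epsilon$ with $O(\epsilon^{-4})$ samples. With $p$ lower-level problems, Guo et al.~\cite{guo} need $O(p\epsilon^{-3})$ samples and Hu et al.~\cite{csbo} need $\widetilde O(\epsilon^{-4})$. Inexact stochastic gradients for imaging are analyzed in~\cite{salehi}. For a nonconvex loss, all of these are stationarity results.

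\medskip\noindent
\textbf{Global convergence.} Global convergence is known for linear DEQs~\cite{kawaguchi} and for over-parameterized DEQs~\cite{ling}. Those models have a free output layer after the equilibrium, and the second result drives the loss to zero. RED has no output layer, and its optimal loss is typically positive: with noiseless data, zero loss on two different images would give a contraction two fixed points. Bredies et al.~\cite{bredies} learn nonexpansive denoisers from input--output pairs, a convex problem that contains no equilibrium. Fatkhullin et al.~\cite{hidden} analyze SGD when an invertible change of the parameters makes the problem convex. We do not assume such a change of the network weights.

\medskip
The contribution of this work is to identify convexity in the end-to-end RED problem and to turn it into training guarantees. Several ideas are borrowed. Optimizing over closed-loop maps is the principle of the Youla parametrization in control~\cite{youla,wang}. Our change of variables is a nonlinear use of the classical M\"obius maps of the operator ball, and is related to Minty's parametrization~\cite{minty}. Definition~\ref{def:expr} is modeled on closure conditions for policy gradient methods~\cite{bhandari}. The SGD analysis uses the Moreau envelope as in~\cite{davis,hidden} and the suffix-averaging argument of~\cite{shamir}. Random truncation of a matrix series is used as in~\cite{ghadimi}.

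\section{Online Deep Equilibrium Training}

There are $p$ training images $x_j^*\in\R^n$, with data-fidelity terms $g_j=\frac1b\sum_{i=1}^b g_{j,i}$. A \emph{block evaluation} is one gradient or one Hessian--vector product of a single $g_{j,i}$. Norms are Euclidean for vectors and spectral for matrices. For tuples $u=(u_1,\dots,u_p)$ we write $\tip uv=\frac1p\sum_j\langle u_j,v_j\rangle$ and $\tn u^2=\tip uu$. Maps act on tuples entry by entry.

\subsection{Training Objective}

Fix $\kappa\in(0,1)$ and put $Q=1/(1-\kappa)$. Let $\Cc$ be the set of all $\kappa$-Lipschitz maps $\R^n\to\R^n$. For $a\ge0$, let $\Cc_a\subset\Cc$ consist of the differentiable maps with an $a$-Lipschitz Jacobian. Let $\xbar_j(D)$ solve~\eqref{eq:red} for $g=g_j$, and define
\[
\ell(D)=\tfrac12\tn{\xbar(D)-x^*}^2,\qquad \ell^\star=\inf_{D\in\Cc}\ell(D),\qquad \ell^\star_a=\inf_{D\in\Cc_a}\ell(D).
\]
An \emph{architecture} is a family $\{D_\theta\}$ indexed by a closed convex set $\Theta\subseteq\R^d$. We abbreviate $\ell(D_\theta)$ and $\xbar_j(D_\theta)$ to $\ell(\theta)$ and $\xbar_j(\theta)$. If all $D_\theta$ lie in $\Cc_a$, then $\ell^\star\le\ell^\star_a\le\inf_\Theta\ell$. A bound relative to $\ell_a^\star$ is therefore also a bound relative to the best weights.

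\subsection{Forward Pass, Backward Pass and Update}

At step $t$, ODER draws $j$ uniformly, sets $\theta=\theta^t$, and runs
\begin{align*}
x^k&=\widehat T_\theta(x^{k-1})\defn x^{k-1}-\gamma\big(\nabla\widehat g(x^{k-1})+\tau(x^{k-1}-D_\theta(x^{k-1}))\big), & k&=1,\dots,K,\\
b^k&=[\nabla_x\widehat T_\theta(x^K)]^\Tsf b^{k-1}+(x^K-x_j^*), & k&=1,\dots,K,
\end{align*}
from a fixed $x^0=x_j^0$ and from $b^0=0$. In each of these $2K$ steps, $\widehat g$ is the average of $w$ new blocks $g_{j,i}$, drawn independently and uniformly. Starting from $\theta^0\in\Theta$, the weights are updated by
\begin{equation}
\label{eq:update}
\theta^{t+1}=\Pi_\Theta(\theta^t-\beta G^t),\qquad G^t=\gamma\tau\,[\nabla_\theta D_\theta(x^K)]^\Tsf b^K .
\end{equation}
For $\Theta=\R^d$ this is exactly the iteration analyzed in~\cite{oder}. The projection $\Pi_\Theta$ allows contractivity to be imposed as a constraint on the weights.

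\section{Theoretical Analysis}

We begin with three assumptions that allow general convex data-fidelity terms.

\begin{assumption}
\label{as:g}
Every $g_{j,i}$ is convex and $C^2$, and its gradient and Hessian are $\lambda$-Lipschitz for some $\lambda>0$.
\end{assumption}

We write $\mu=1+\lambda/\tau$ and $\eta=1-\gamma\tau(1-\kappa)$.

\begin{assumption}
\label{as:D}
The map $(\theta,x)\mapsto D_\theta(x)$ is $C^1$. There are $\alpha>0$ and $a\in[0,\alpha]$ such that, for $\theta\in\Theta$: $D_\theta\in\Cc_a$; the Jacobians $\nabla_xD_\theta(x)$ and $\nabla_\theta D_\theta(x)$ are $\alpha$-Lipschitz in $\theta$ and in $x$; and $\|\nabla_\theta D_\theta(x)\|\le\alpha$ at the equilibria and at all possible forward iterates.
\end{assumption}

With $a=\alpha$, the class $\Cc_a$ contains every denoiser admitted in~\cite{oder}.

\begin{assumption}
\label{as:R}
For all $j$ and $\theta\in\Theta$, the equilibrium $\xbar_j=\xbar_j(\theta)$ satisfies $\|\xbar_j-x_j^*\|\le R$, $\|\xbar_j-x_j^0\|\le R$ and $\frac1b\sum_i\|\nabla g_{j,i}(\xbar_j)-\nabla g_j(\xbar_j)\|^2\le\nu^2$.
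\end{assumption}

Assumptions~\ref{as:g}--\ref{as:R} follow, with $R$ doubled, from those used to prove~\eqref{eq:old}. They imply that $\nabla\ell$ is Lipschitz on $\Theta$ (Lemma~\ref{lem:smooth}), and we let $L>0$ be a Lipschitz constant. As in~\cite{karimi}, we measure stationarity by
\begin{equation}
\label{eq:S}
\Sc(\theta)=6L\max_{\phi\in\Theta}\Big\{\langle\nabla\ell(\theta),\theta-\phi\rangle-\tfrac{3L}2\|\phi-\theta\|^2\Big\}.
\end{equation}
It vanishes exactly at the stationary points of $\ell$ on $\Theta$, and equals $\|\nabla\ell(\theta)\|^2$ when $\Theta=\R^d$.

\begin{assumption}
\label{as:lin}
$g_{j,i}(x)=\frac12\|y_{j,i}-A_ix\|^2$, where $A_i$ does not depend on $j$ and $\|A_i\|^2\le\lambda$.
\end{assumption}

No rank condition or noise model is imposed. Section~\ref{sec:counter} shows that spurious local minima can occur if the operator depends on $j$. Under Assumption~\ref{as:lin}, equation~\eqref{eq:red} reads
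\[
M\xbar_j-D(\xbar_j)=c_j,\qquad M=I+\frac1{\tau b}\sum_iA_i^\Tsf A_i,\qquad c_j=\frac1{\tau b}\sum_iA_i^\Tsf y_{j,i},
\]
with $I\preceq M\preceq\mu I$. Since $x\mapsto M^{-1}(c+D(x))$ is a $\kappa$-contraction, the \emph{reconstruction map} $\Phi_D=(M-D)^{-1}$ is well defined and $Q$-Lipschitz, and $\xbar_j(D)=\Phi_D(c_j)$.

\begin{theorem}
\label{thm:convex}
Under Assumption~\ref{as:lin}, let $W=(M^2-\kappa^2I)^{-1/2}$ and $q_j=Wc_j$. Then
\[
\{\Phi_D: D\in\Cc\}=\big\{c\mapsto W\big(MWc+N(Wc)\big): N\in\Cc\big\}.
\]
In particular, this set is convex. The infimum $\ell^\star$ is attained, and
\begin{equation}
\label{eq:qcqp}
\ell^\star=\min\Big\{\tfrac12\tn{W(Mq+v)-x^*}^2:\ \|v_j-v_k\|\le\kappa\|q_j-q_k\|\ \text{ for all } j,k\Big\}.
\end{equation}
\end{theorem}

ODER moves in the weights $\theta$, not in the variable $N$. To transfer the convexity, we measure how well the linearized network reproduces other admissible denoisers at the $p$ current equilibria.

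\begin{definition}
\label{def:expr}
An architecture is \emph{$(B,\rho)$-expressive at $\theta$} if the following holds with $\xbar=\xbar(\theta)$. For every $U\in\Cc_a$ whose increment $d=U(\xbar)-D_\theta(\xbar)$ satisfies $\tn d\le\mu R$, there is $\phi\in\Theta$ with
\[
\|\phi-\theta\|\le B\tn d\qquad\text{and}\qquad\tn{\nabla_\theta D_\theta(\xbar)(\phi-\theta)-d}\le\rho .
\]
\end{definition}

Every architecture has this property with $\rho=\mu R$, so the question is how small $\rho$ is. Only contractive targets have to be matched, and the labels need not be interpolated. Put $\omega=\sqrt{\min\{n,p\}}/a$ if $a>0$ and $\omega=0$ if $a=0$, and define
\[
\chi=22Q^3+2aQR,\qquad C_B=128\mu^2B^2+\frac{2\chi}L,\qquad \eapp=8\chi QR\,\rho+352\,Q^4R\,\omega .
\]

\begin{theorem}
\label{thm:pl}
Under Assumptions~\ref{as:g}--\ref{as:lin}, if the architecture is $(B,\rho)$-expressive at $\theta\in\Theta$, then
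\[
\ell(\theta)-\ell^\star_a\le C_B\,\Sc(\theta)+\eapp .
\]
Moreover, $\sqrt{2\ell_a^\star}\le\sqrt{2\ell^\star}+4Q\omega$ for every $a>0$.
\end{theorem}

Theorem~\ref{thm:pl} is a Polyak--{\L}ojasiewicz inequality up to $\eapp$. For $a\ge1$ this error is of order $a\rho+\sqrt{\min\{n,p\}}/a$, so it is small when $a$ is large and $\rho\ll1/a$. For $a=0$ it is of order $\rho$.

\begin{theorem}
\label{thm:main}
Run~\eqref{eq:update} under Assumptions~\ref{as:g}--\ref{as:R} with $0<\gamma\le1/(\lambda+\tau)$, $0<\beta\le1/L$ and any $K,w\ge1$. Let
\[
\esto=C_1\Big(\eta^{2K}+\frac\gamma w\Big)+C_2\,\beta,
\]
where $C_1$ and $C_2$, given in~\eqref{eq:C12}, depend only on $\kappa,\lambda,\tau,\alpha,R,\nu$ and $L$.

\smallskip\noindent
\textup{(a)} For every $T\ge1$,
\[
\frac1T\sum_{t=0}^{T-1}\E\,\Sc(\theta^t)\le\frac{3(\ell(\theta^0)-\inf_\Theta\ell)}{\beta T}+\esto .
\]
\textup{(b)} Suppose also that Assumption~\ref{as:lin} holds and that the architecture is almost surely $(B,\rho)$-expressive at every iterate. Then, for $T\ge2/(L\beta)$,
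\[
\E\,\ell(\theta^T)-\ell_a^\star\le\frac32\,e^{-\beta T/(6C_B)}\big(\ell(\theta^0)-\ell_a^\star\big)+2C_B\,\esto\ln\frac e{L\beta}+\frac32\,\eapp .
\]
\end{theorem}

Under the condition $\eta^K\le1/\sqrt w$ of~\cite{oder}, part~(a) is~\eqref{eq:old} with $1/w$ in place of $1/\sqrt w$, up to constants. That order is to be expected from~\cite{grazzi}, and the new statement is part~(b). Taking $w=1$, $\gamma$ and $\beta$ of order $\epsilon/\ln(1/\epsilon)$, and $K,T=\widetilde O(1/\epsilon)$, it gives a global gap of $\epsilon+\frac32\eapp$ after $\widetilde O(\epsilon^{-2})$ block evaluations.

Theorems~\ref{thm:pl} and~\ref{thm:main} also hold in the \emph{bias-free setting}, where $D(0)=0$ is added to the definitions of $\Cc$ and $\Cc_a$, and hence of $\ell^\star$, $\ell_a^\star$ and expressivity. The constructions in the proofs preserve this condition.

The last theorem has no expressivity condition and no approximation error.

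\begin{theorem}
\label{thm:opt}
Consider problems satisfying Assumption~\ref{as:lin} with $\|x_j^*\|\le R_0$ and $\|A_i^\Tsf y_{j,i}\|\le\tau R_0$.

\smallskip\noindent
\textup{(a)} For every $\epsilon\in(0,1]$, a randomized algorithm returns $\widehat D\in\Cc$ with $\E\,\ell(\widehat D)\le\ell^\star+\epsilon$ using at most $Cp/\epsilon^2$ block evaluations in expectation. The constant $C$ depends only on $\kappa$, $\mu$ and $R_0$. The remaining work consists of vector arithmetic and at most $C/\epsilon^2$ projections onto sets defined by $O(p^2)$ convex quadratic constraints in $pn$ variables.

\smallskip\noindent
\textup{(b)} Let $\lambda=\tau=1$, $R_0=3$, $p$ be even and $\epsilon\le\kappa^2/200$. Every randomized algorithm with the accuracy guarantee in \textup{(a)} makes $\Omega(\kappa^4p/\epsilon^2)$ block evaluations in expectation on some such problem.
\end{theorem}

The output in (a) is within $\epsilon$ of the best weights of every architecture of $\kappa$-contractions. It is not a convolutional network, but a Lipschitz interpolant of $p$ computed input--output pairs.

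\section{Examples}

The first two examples are in the bias-free setting. There all equilibria lie in the ball of radius $r=Q\max_j\|c_j\|$, so Assumption~\ref{as:R} holds with constants that do not depend on the architecture. The forward iterates are bounded too, because $\|x^k\|\le\eta\|x^{k-1}\|+\gamma\max_i\|A_i^\Tsf y_{j,i}\|$.

Both examples use one observation. Suppose that $D_\theta$ is linear in $\theta$, that $\Theta$ is bounded, and that each $U\in\Cc_a$ is within $\rho>0$ of some $D_\phi$, $\phi\in\Theta$, on that ball. Then the architecture is $(\operatorname{diam}\Theta/\rho,\rho)$-expressive everywhere: keep $\theta$ if $\tn d\le\rho$, and use $\phi$ otherwise.

\subsection{Linear Denoisers}

Let $D_\theta(x)=\theta x$, where $\Theta$ is the set of matrices of spectral norm at most $\kappa$, with the Frobenius metric. The projection clips singular values.

\begin{corollary}
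Under Assumption~\ref{as:lin}, for every $\epsilon>0$ and every initialization, ODER with $w=1$ and suitable parameters has expected loss within $\epsilon$ of $\min_\Theta\ell$ after $\operatorname{poly}(1/\epsilon)$ block evaluations. If $\frac1p\sum_jc_jc_j^\Tsf\succeq\varsigma^2I$ with $\varsigma>0$, then Theorem~\ref{thm:main}(b) holds with $B=2\mu/\varsigma$ and $\eapp=0$.
\end{corollary}

\begin{proof}
Assumption~\ref{as:D} holds with $a=0$, and the architecture is all of $\Cc_0$. By the observation, it is $(2\sqrt n/\rho,\rho)$-expressive for every $\rho>0$. Apply Theorem~\ref{thm:main}(b) with $\rho$ proportional to $\epsilon$. For the second claim, $\xbar_j=(M-\theta)^{-1}c_j$ and $\|M-\theta\|\le2\mu$ give $\frac1p\sum_j\xbar_j\xbar_j^\Tsf\succeq(\varsigma/2\mu)^2I$. Hence $\|\phi-\theta\|_F\le(2\mu/\varsigma)\tn{(\phi-\theta)\xbar}$, and we may take $\rho=0$.
\end{proof}

\subsection{Fourier-Feature Networks}

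\begin{corollary}
Under Assumption~\ref{as:lin}, for every $\epsilon>0$ there are a network with one fixed hidden layer of sine and cosine units and a compact convex set $\Theta$ of output weights with the following property. From every initialization, ODER with $w=1$ and suitable $\gamma,\beta,K,T$ attains $\E\,\ell(\theta^T)\le\ell^\star+\epsilon$, where $\ell^\star$ is the optimum over all bias-free $\kappa$-contractions.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:pl}, we can choose $a$ large and then $\rho$ small so that $\ell_a^\star-\ell^\star+\frac32\eapp\le\epsilon/2$. Let $f$ apply $u\mapsto\sin(\xi u)/\xi$ to each coordinate, so that $\Lip(f)\le1$ and $\Lip(\nabla f)\le\xi$. For $U\in\Cc_a$, the map $\frac a{a+\xi}U\circ f$ is periodic and lies in $\Cc_a$. On the ball it is within $\xi r/a+\xi^2r^3/6$ of $U$, and we fix $\xi>0$ so that this is at most $\rho/3$.

Convolve this map with a product Fej\'er kernel. The kernel is a probability density, so both Lipschitz bounds are preserved. For a large order, independent of $U$, the values change by at most $\rho/3$. Subtracting the value at $0$ gives a trigonometric polynomial in $\Cc_a$ that is within $\rho$ of $U$ on the ball.

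Let $\Theta$ be the set of coefficients of all trigonometric polynomials of this period and order that lie in $\Cc_a$. It is closed and convex, and it is bounded because these maps are uniformly bounded. Assumption~\ref{as:D} holds for some finite $\alpha$. The observation and Theorem~\ref{thm:main}(b) complete the proof.
\end{proof}

This network has width exponential in $n$, and we do not claim that $\Pi_\Theta$ is efficient. Theorem~\ref{thm:opt} avoids both costs.

\subsection{Image-Dependent Operators}
\label{sec:counter}

Let $n=1$, $p=2$, $\tau=1$, $\kappa=\frac12$, $g_1=0$, $g_2(x)=x^2/2$ and $x^*=(-1,2)$. A pair $(\xbar_1,\xbar_2)$ arises from some $D\in\Cc$ exactly when $|\xbar_1-2\xbar_2|\le\frac12|\xbar_1-\xbar_2|$. This set is the union of the convex cone generated by $(3,1)$ and $(5,3)$ and its negative. The nearest points to $x^*$ in the two cones are $(5,3)/34$ and $-(3,1)/10$, at squared distances $5-\frac1{34}$ and $5-\frac1{10}$. The first is produced by $D(x)=\frac{15}{68}-\frac x2$ and the second by $D(x)=\frac x2-\frac3{20}$. The first denoiser is therefore a local minimizer over $\Cc$, in the uniform norm, that is not global.

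\section{Conclusion and Future Work}

For a shared linear measurement operator, the contraction condition that makes RED converge also makes its set of reconstruction maps convex. This yields a global last-iterate guarantee for ODER, and an online method for global training whose measurement complexity is optimal in $p$ and $\epsilon$. The results concern the training loss. We have not bounded $\rho$ for the spectrally normalized U-Nets used in~\cite{oder}. Such a bound, and an analysis of the test error, remain open.

\appendix
\section*{Supplementary Material}

Supplements A--D prove Theorems 1--4 in order, and technical lemmas follow the proof that uses them. We call a family of pairs $(z,o)$ \emph{contractive} if $\|o-o'\|\le\kappa\|z-z'\|$ for any two of its members. Kirszbraun's theorem~\cite{kirszbraun} states that every contractive family in $\R^n\times\R^n$ lies in the graph of some $D\in\Cc$. Since $\Phi_D$ is $Q$-Lipschitz, we also have
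\begin{equation}
\label{eq:resid}
\|\Phi_D(c)-z\|\le Q\,\|Mz-D(z)-c\|\qquad\text{for all }D\in\Cc\text{ and }z,c\in\R^n .
\end{equation}

\section{Proof of Theorem 1}

The proof applies a hyperbolic rotation to the graph of the denoiser.

\begin{proof}
Consider the linear map $(q,v)\mapsto(z,o)$ on $\R^n\times\R^n$ given by
\begin{equation}
\label{eq:boost}
z=W(Mq+v),\qquad o=W(\kappa^2q+Mv).
\end{equation}
The symmetric matrices $M$ and $W$ commute, and $W^2(M^2-\kappa^2I)=I$. Expanding gives
\begin{equation}
\label{eq:inv}
Mz-o=W^{-1}q,\qquad \kappa^2\|z\|^2-\|o\|^2=\kappa^2\|q\|^2-\|v\|^2 .
\end{equation}
By the second identity, applied to differences, a family of pairs $(q,v)$ is contractive if and only if its image is.

Given $D\in\Cc$, put $z(q)=\Phi_D(W^{-1}q)$ and $N(q)=W^{-1}z(q)-Mq$. By the first identity, the image of $(q,N(q))$ is $(z(q),D(z(q)))$. Hence $N\in\Cc$, and $\Phi_D$ has the stated form.

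Conversely, given $N\in\Cc$, the image of its graph is contractive and so lies in the graph of some $D\in\Cc$. The first identity then gives $\Phi_D(W^{-1}q)=W(Mq+N(q))$ for all $q$.

The set of reconstruction maps is thus an affine image of the convex set $\Cc$. By Kirszbraun's theorem, the tuples $(N(q_j))_j$ with $N\in\Cc$ are exactly the feasible points of~\eqref{eq:qcqp}. The feasible set is closed and nonempty and the objective is coercive, so the minimum is attained.
\end{proof}

\section{Proof of Theorem 2}

We construct an admissible denoiser $U$ such that moving from $D_\theta$ towards $U$ sends the equilibria almost straight towards those of a better denoiser.

\begin{proof}
Write $D=D_\theta$, fix $D'\in\Cc_a$, and put $\Delta=\ell(D)-\ell(D')$. It suffices to bound $\Delta$, and we may assume
\begin{equation}
\label{eq:large}
\Delta>352\,Q^4R\,\omega .
\end{equation}
Let $\xbar=\xbar(D)$, $e=\xbar-x^*$ and $h=\xbar(D')-\xbar$. Expanding $\ell(D')=\frac12\tn{e+h}^2$ gives
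\begin{equation}
\label{eq:eh}
\tip eh=-\Delta-\tfrac12\tn h^2,\qquad\text{and hence}\qquad\Delta\le R\tn h,\qquad\tn h\le2R .
\end{equation}
Let $J_j=M-\nabla D(\xbar_j)$ and $u_j=J_j^{-\Tsf}e_j$. Then $\|J_j^{-1}\|\le Q$ and $\|u_j\|\le QR$. Implicit differentiation gives
\begin{equation}
\label{eq:adj}
\langle\nabla\ell(\theta),\phi-\theta\rangle=\tip u{\nabla_\theta D_\theta(\xbar)(\phi-\theta)} .
\end{equation}

Set $s=1/\chi$ and $\vartheta=22Q^3s\le1$. Take $U_0$ from Lemma~\ref{lem:target}. If $a>0$, take $\widetilde D$ from Lemma~\ref{lem:mollify} for the points $\xbar_j$; if $a=0$, take $\widetilde D=D$. Define
\[
U=\frac{U_0+\vartheta\widetilde D}{1+\vartheta}.
\]
Then $U\in\Cc$ and $\Lip(\nabla U)\le[a(1+\vartheta/2)+\vartheta a/2]/(1+\vartheta)=a$. So $U\in\Cc_a$, and $U(0)=0$ in the bias-free setting.

Let $d=U(\xbar)-D(\xbar)$, so that $(1+\vartheta)d=(U_0-D)(\xbar)+\vartheta(\widetilde D-D)(\xbar)$. The second summand has norm at most $88Q^3s\omega$. The map $H$ of Lemma~\ref{lem:target} satisfies $H(\xbar_j)=h_j$. By that lemma, \eqref{eq:large}, \eqref{eq:eh} and $aQRs\le\frac12$,
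\[
(1+\vartheta)\tip ud\le\frac s2\tip eh+\frac{aQRs^2}4\tn h^2+88Q^4Rs\omega\le-\frac s4\Delta-\frac s8\tn h^2 .
\]
Moreover, \eqref{eq:large} and~\eqref{eq:eh} give $88Q^3\omega\le\tn h$. Since $1\le1+\vartheta\le2$ and $s\le1/22$, we obtain
\[
\tip ud\le-\frac s8\Delta-\frac s{16}\tn h^2,\qquad\tn d\le2s\mu\tn h\le\mu R .
\]

Take $\phi$ from Definition~\ref{def:expr}. Then $\|\phi-\theta\|\le2Bs\mu\tn h$, and by~\eqref{eq:adj},
\[
\langle\nabla\ell(\theta),\theta-\phi\rangle\ge\frac s8\Delta+\frac s{16}\tn h^2-QR\rho .
\]
Insert the point $\theta+\zeta(\phi-\theta)\in\Theta$, with $\zeta=1/(1+96LB^2\mu^2s)$, into~\eqref{eq:S}:
\[
\frac{\Sc(\theta)}{6L}\ge\zeta\Big(\frac s8\Delta-QR\rho\Big)+\zeta\tn h^2\Big(\frac s{16}-6L\zeta B^2s^2\mu^2\Big)\ge\zeta\Big(\frac s8\Delta-QR\rho\Big).
\]
Rearranging gives $\Delta\le\big(\frac{4\chi}{3L}+128\mu^2B^2\big)\Sc(\theta)+8\chi QR\rho$, which proves the first claim.

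For the second claim, apply Lemma~\ref{lem:mollify} to any $D\in\Cc$ at its equilibria. By~\eqref{eq:resid}, the equilibria of $\widetilde D\in\Cc_a$ are within $4Q\omega$ of those of $D$. Now take the infimum over $D$.
\end{proof}

\subsection{Technical Lemmas for the Proof of Theorem 2}

The first lemma is where the shared linear operator is used.

\begin{lemma}
\label{lem:target}
Let $D,D'\in\Cc_a$ and $0<s\le1-\kappa$. Put $\Psi(x)=\Phi_{D'}(Mx-D(x))$, $H(x)=\Psi(x)-x$, and
\[
U_0(x)=\tfrac12D\big(x-sH(x)\big)+\tfrac{1-s}2D(x)+\tfrac s2D'\big(x+H(x)\big).
\]
Then $U_0\in\Cc$ and $\Lip(\nabla U_0)\le a(1+11Q^3s)$. For all $x$,
\[
\|U_0(x)-D(x)\|\le s\mu\|H(x)\|,\qquad\big\|U_0(x)-D(x)-\tfrac s2(M-\nabla D(x))H(x)\big\|\le\tfrac{as^2}4\|H(x)\|^2 .
\]
If $D(0)=D'(0)=0$, then $U_0(0)=0$.
\end{lemma}

\begin{proof}
The definition of $\Psi$ gives
\begin{equation}
\label{eq:MH}
MH(x)=D'(\Psi(x))-D(x).
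\end{equation}
Hence $U_0(x)-D(x)=\frac12[D(x-sH(x))-D(x)+sMH(x)]$. The two pointwise bounds follow from $\kappa\le\mu$ and Taylor's formula. If $D(0)=D'(0)=0$, then $H(0)=0$ and so $U_0(0)=0$.

For the Lipschitz constant, fix $x,\tilde x$ and let
\[
u=x-\tilde x,\quad k=H(x)-H(\tilde x),\quad v=D(x)-D(\tilde x),\quad v'=D'(\Psi(x))-D'(\Psi(\tilde x)).
\]
By~\eqref{eq:MH}, $\|v'-v\|=\|Mk\|\ge\|k\|$. Therefore
\begin{align*}
2\|U_0(x)-U_0(\tilde x)\|^2&\le\kappa^2\|u-sk\|^2+\|(1-s)v+sv'\|^2\\
&=\kappa^2\|u-sk\|^2+(1-s)\|v\|^2+s\|v'\|^2-s(1-s)\|v'-v\|^2\\
&\le\kappa^2\big(\|u-sk\|^2+(1-s)\|u\|^2+s\|u+k\|^2\big)-s(1-s)\|k\|^2\\
&=2\kappa^2\|u\|^2+s\big(\kappa^2(1+s)-(1-s)\big)\|k\|^2 .
\end{align*}
The last term is nonpositive because $\kappa^2(1+s)\le\kappa^2(2-\kappa)\le\kappa\le1-s$. So $U_0\in\Cc$.

By the inverse function theorem, $\Psi$ is $C^1$. Let $J'(x)=M-\nabla D'(\Psi(x))$, whose inverse has norm at most $Q$. Differentiating~\eqref{eq:MH} gives $J'\nabla H=\nabla D'(\Psi)-\nabla D$. Hence $\|\nabla H\|\le2\kappa Q$ and $\|\nabla\Psi\|\le1+2\kappa Q\le2Q$. Subtracting the differentiated identity at two points gives
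\[
J'(x)\big(\nabla H(x)-\nabla H(\tilde x)\big)=\big[\nabla D'(\Psi(x))-\nabla D'(\Psi(\tilde x))\big]\nabla\Psi(\tilde x)-\big[\nabla D(x)-\nabla D(\tilde x)\big],
\]
so $\Lip(\nabla H)\le Q(4Q^2a+a)\le5Q^3a$. We now use $\Lip(\nabla(f\circ g))\le\Lip(\nabla f)\Lip(g)^2+\Lip(f)\Lip(\nabla g)$, and $(1+2Qs)^2\le1+8Qs$, which holds since $Qs\le1$:
\[
\Lip(\nabla U_0)\le\tfrac12\big[a(1+2Qs)^2+5sQ^3a\big]+\tfrac a2+\tfrac s2\big[4Q^2a+5Q^3a\big]\le a(1+11Q^3s).\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:mollify}
Let $D\in\Cc$, $a>0$ and $x_1,\dots,x_p\in\R^n$. There is $\widetilde D\in\Cc_{a/2}$ with $\widetilde D(0)=D(0)$ and $\|\widetilde D(x_j)-D(x_j)\|\le4\omega$ for all $j$.
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projector onto the span of the $x_j$, let $Z$ be a standard Gaussian vector, and put $f(x)=\E\,D(P(x+2Z/a))$. Then $f$ is smooth and $\kappa$-Lipschitz. The map $D\circ P$ is differentiable almost everywhere, and differentiating the Gaussian density gives
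\[
\nabla^2f(x)[u,v]=\tfrac a2\,\E\big[\langle Z,v\rangle\,\nabla(D\circ P)(x+2Z/a)\,u\big].
\]
For unit vectors $u,v$ this has norm at most $a/2$. On the range of $P$ we have $\|f-D\|\le\frac2a\E\|PZ\|\le2\omega$. Take $\widetilde D=f-f(0)+D(0)$.
\end{proof}

\section{Proof of Theorem 3}

Both parts come from one inequality for a single update. The constants are
\begin{equation}
\label{eq:C12}
\begin{gathered}
\Lambda=\alpha Q\big(1+R+QR(\alpha+\lambda/\tau)\big),\qquad\sigma^2=\alpha^2Q^2\big(4R^2+2Q\nu^2/(\lambda\tau)\big),\\
C_1=27\Lambda^2\max\{R^2,\,Q\mu\nu^2/\lambda\},\qquad C_2=3L\sigma^2 .
\end{gathered}
\end{equation}

\begin{proof}
Let $\E_t$ denote expectation given the history before step $t$, and let $\phi\in\Theta$ be determined by that history. By $L$-smoothness, Lemma~\ref{lem:bias} and Young's inequality,
\[
\langle\E_tG^t,\phi-\theta^t\rangle\le\ell(\phi)-\ell(\theta^t)+L\|\phi-\theta^t\|^2+\frac{9\Lambda^2\delta^2}{2L},
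\]
with $\delta$ as in that lemma. We have $9\Lambda^2\delta^2+L\beta\sigma^2\le\esto/3$. Put $f=\esto/(6L)$. Since $\Pi_\Theta$ is nonexpansive and $\E_t\|G^t\|^2\le\sigma^2$,
\begin{equation}
\label{eq:step}
\E_t\|\theta^{t+1}-\phi\|^2\le(1+2L\beta)\|\theta^t-\phi\|^2+2\beta\big(\ell(\phi)-\ell(\theta^t)+f\big).
\end{equation}

\emph{Part (a).} Let $\psi(\theta)=\min_{\phi\in\Theta}\{\ell(\phi)+L\|\phi-\theta\|^2\}$. The objective is strongly convex; write $\hat\theta^t$ for its minimizer when $\theta=\theta^t$. On $\Theta$ we have $\inf_\Theta\ell\le\psi\le\ell$, and $L$-smoothness gives $\ell-\psi\ge\Sc/(6L)$. Using $\phi=\hat\theta^t$ in~\eqref{eq:step},
\begin{equation}
\label{eq:lyap}
\E_t\psi(\theta^{t+1})\le\psi(\theta^t)+2L\beta\big(\psi(\theta^t)-\ell(\theta^t)+f\big)\le\psi(\theta^t)-\frac\beta3\Sc(\theta^t)+\frac\beta3\esto .
\end{equation}
Summing over $t$ proves (a).

\emph{Part (b).} Let $\Delta_t=\E\,\ell(\theta^t)-\ell_a^\star$ and $V_t=\E\,\psi(\theta^t)-\ell_a^\star$, so that $0\le V_t\le\Delta_t$. Theorem~\ref{thm:pl} gives $C_B\,\E\,\Sc(\theta^t)\ge V_t-\eapp$. Since $C_B\ge44/L$, we have $\beta/(3C_B)<1$, and iterating~\eqref{eq:lyap} yields
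\begin{equation}
\label{eq:V}
V_t\le e^{-\beta t/(3C_B)}\Delta_0+C_B\esto+\eapp .
\end{equation}

It remains to pass from $V_t$ to $\Delta_T$. Let $r=1/(1+2L\beta)$. For $s\le T$, put $Z_s=\sum_{t=s}^Tr^t$ and $Y_s=Z_s^{-1}\sum_{t=s}^Tr^t\Delta_t$. Let $\phi$ be determined before step $s$. Multiply~\eqref{eq:step} by $r^{t+1-s}$ and sum over $t=s,\dots,T$, running one extra update for the analysis. The distances telescope, and $2\beta\sum_{t=s}^Tr^{t+1-s}=(1-r^{T-s+1})/L$. Hence
\begin{equation}
\label{eq:window}
Y_s\le\E\,\ell(\phi)-\ell_a^\star+f+\frac{L\,\E\|\theta^s-\phi\|^2}{1-r^{T-s+1}} .
\end{equation}
Let $k=\lfloor1/(L\beta)\rfloor$. Then $1\le k\le T/2$, $r^{k+1}\le1/3$ and $r^{-k}\le e^2$. Taking $s=T-k$ and $\phi=\hat\theta^s$ in~\eqref{eq:window} gives $Y_{T-k}\le\frac32V_{T-k}+f$. Taking $\phi=\theta^s$ gives $Y_s\le\Delta_s+f$ for every $s$. Thus, for $T-k\le s<T$,
\[
Z_{s+1}Y_{s+1}=Z_sY_s-r^s\Delta_s\le Z_{s+1}Y_s+r^sf,\qquad\text{so}\qquad Y_{s+1}\le Y_s+\frac{e^2f}{T-s}.
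\]
Adding these inequalities,
\[
\Delta_T=Y_T\le\tfrac32V_{T-k}+f+e^2f(1+\ln k)\le\tfrac32V_{T-k}+9f\ln\frac e{L\beta}.
\]
Finally, $9f\le\frac12C_B\esto$ and $T-k\ge T/2$, so~\eqref{eq:V} gives (b).
\end{proof}

\subsection{Technical Lemmas for the Proof of Theorem 3}

These lemmas use only Assumptions~\ref{as:g}--\ref{as:R}. Fix $j$ and define
\[
J(\theta,x)=I+\nabla^2g_j(x)/\tau-\nabla_xD_\theta(x),\qquad\Gamma(\theta,x)=[\nabla_\theta D_\theta(x)]^\Tsf J(\theta,x)^{-\Tsf}(x-x_j^*).
\]
Since $\langle Ju,u\rangle\ge(1-\kappa)\|u\|^2$, we have $\|J^{-1}\|\le Q$. The implicit function theorem gives $\nabla_\theta\xbar_j=J^{-1}\nabla_\theta D_\theta$. So $\nabla\ell(\theta)$ is the average over $j$ of $\Gamma(\theta,\xbar_j(\theta))$.

\begin{lemma}
\label{lem:smooth}
Let $\theta,\theta'\in\Theta$ and $\xbar=\xbar_j(\theta)$, and let $x$ be an equilibrium or a forward iterate for $\theta'$. Then $\|\Gamma(\theta',x)-\Gamma(\theta,\xbar)\|\le\Lambda(\|x-\xbar\|+\|\theta'-\theta\|)$. Consequently, $\nabla\ell$ is $\Lambda(1+\alpha Q)$-Lipschitz on $\Theta$.
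\end{lemma}

\begin{proof}
Let $P,J$ denote $\nabla_\theta D$ and $J$ at $(\theta,\xbar)$, let $P',J'$ denote them at $(\theta',x)$, and let $e=\xbar-x_j^*$. The difference equals
\[
P'^{\Tsf}J'^{-\Tsf}(x-\xbar)+(P'-P)^\Tsf J'^{-\Tsf}e+P^\Tsf(J'^{-\Tsf}-J^{-\Tsf})e .
\]
The three norms are at most $\|x-\xbar\|+\|\theta'-\theta\|$ times $\alpha Q$, $\alpha QR$ and $\alpha Q^2R(\alpha+\lambda/\tau)$, respectively. The last claim follows because $\xbar_j(\cdot)$ is $\alpha Q$-Lipschitz on $\Theta$.
\end{proof}

\begin{lemma}
\label{lem:bias}
Let $\gamma\le1/(\lambda+\tau)$ and $\delta^2=\eta^{2K}R^2+Q\mu\nu^2\gamma/(\lambda w)$. Then $\|\E_tG^t-\nabla\ell(\theta^t)\|\le3\Lambda\delta$ and $\E_t\|G^t\|^2\le\sigma^2$.
\end{lemma}

\begin{proof}
Condition on $\theta=\theta^t$ and on $j$. In forward step $k$, let $d=x^{k-1}-\xbar$, $v=\nabla\widehat g(x^{k-1})-\nabla\widehat g(\xbar)$, $\xi=\nabla\widehat g(\xbar)-\nabla g_j(\xbar)$ and $\gamma'=\gamma/(1-\gamma\tau)\le1/\lambda$. Then
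\[
\|x^k-\xbar\|\le(1-\gamma\tau)\|d-\gamma'(v+\xi)\|+\gamma\tau\kappa\|d\| .
\]
Convexity and smoothness of $\widehat g$ give $\|v\|^2\le\lambda\langle d,v\rangle$. Given $d$, we have $\E\xi=0$ and $\E\|\xi\|^2\le\nu^2/w$, so $\E\|d-\gamma'(v+\xi)\|^2\le\|d\|^2+2\gamma'^2\nu^2/w$. The two coefficients in the display sum to $\eta$, and the Cauchy--Schwarz inequality yields
\[
\E\|x^k-\xbar\|^2\le\eta^2\,\E\|d\|^2+\frac{2\eta\gamma^2\nu^2}{(1-\gamma\tau)w}.
\]
Since $2\eta/(1-\eta^2)\le Q/(\gamma\tau)$ and $1-\gamma\tau\ge\lambda/(\lambda+\tau)$, we get $\E\|x^K-\xbar\|^2\le\delta^2\le R^2+Q\nu^2/(\lambda\tau)$.

In the backward pass, $\|\nabla_x\widehat T_\theta\|\le\eta$ for every minibatch, so $\gamma\tau\|b^K\|\le Q\|x^K-x_j^*\|$. Hence $\E\|G^t\|^2\le\alpha^2Q^2(2R^2+2\delta^2)\le\sigma^2$. The backward minibatches are independent, so with $J=J(\theta,x^K)$,
\[
\gamma\tau\,\E[b^K\mid x^K]=\big(I-(I-\gamma\tau J^\Tsf)^K\big)J^{-\Tsf}(x^K-x_j^*).
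\]
Since $\|I-\gamma\tau J\|\le\eta$, it follows that $\|\E[G^t\mid x^K]-\Gamma(\theta,x^K)\|\le\alpha Q(\eta^KR+\|x^K-\xbar\|)$. Lemma~\ref{lem:smooth} now gives $\|\E G^t-\Gamma(\theta,\xbar)\|\le(2\alpha Q+\Lambda)\delta\le3\Lambda\delta$. Averaging over $j$ completes the proof.
\end{proof}

\section{Proof of Theorem 4}

The algorithm solves~\eqref{eq:qcqp} from random blocks and converts the solution into a denoiser. For a uniform index $i$, the quantities $\widehat M=I+A_i^\Tsf A_i/\tau$ and $\widehat c_j=A_i^\Tsf y_{j,i}/\tau$ are unbiased for $M$ and $c_j$, with norms at most $\mu$ and $R_0$. Lemma~\ref{lem:W} supplies a similar estimator $\widehat W$. Each occurrence of an estimator below is an independent copy, and $C$ denotes constants depending only on $\kappa,\mu,R_0$.

\begin{proof}[Proof of (a)]
Fix an integer $m\ge1$ and let $R_1=6\mu\sqrt QR_0$. The algorithm has three steps.
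\begin{enumerate}
\item Let $\widehat q_j$ be the mean of $m$ copies of $\widehat W\widehat c_j$.
\item Define
\[
F(v)=\tfrac12\tn{W(M\widehat q+v)-x^*}^2,\qquad\Vc=\{v:\tn v\le R_1,\ \|v_j-v_k\|\le\kappa\|\widehat q_j-\widehat q_k\|\ \forall j,k\}.
\]
Run $m$ steps of projected SGD on $F$ over $\Vc$, starting from $0$, with gradient estimates $\big(\widehat W(\widehat W(\widehat M\widehat q_j+v_j)-x_j^*)\big)_j$. Let $\overline v$ be the average of the $m$ query points.
\item Let $\widehat z_j$ and $\widehat o_j$ be the means of $m$ copies of $\widehat W(\widehat M\widehat q_j+\overline v_j)$ and $\widehat W(\kappa^2\widehat q_j+\widehat M\overline v_j)$. Project $\widehat o$ onto $\{o:\|o_j-o_k\|\le\kappa\|\widehat z_j-\widehat z_k\|\ \forall j,k\}$ to get $\widetilde o$. Return any $\widehat D\in\Cc$ with $\widehat D(\widehat z_j)=\widetilde o_j$ for all $j$.
\end{enumerate}
To evaluate $\widehat D$ at a new input, one picks a value that keeps the stored pairs contractive and stores the new pair. This is a convex feasibility problem, solvable by Kirszbraun's theorem. The algorithm uses $m+1$ projections and, by Lemma~\ref{lem:W}, at most $Cpm$ block evaluations in expectation.

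In Step 1, $\|q_j\|$ and $\|\widehat q_j\|$ are at most $\sqrt QR_0$, and $\E\tn{\widehat q-q}^2\le C/m$. Let $N\in\Cc$ correspond to an optimal denoiser in Theorem~\ref{thm:convex}, with equilibria $z^\star=W(Mq+N(q))$. Comparison with $D=0$ gives $\tn{z^\star-x^*}\le2R_0$, so $\tn{z^\star}\le3R_0$. Since $\|W^{-1}\|\le\mu$,
\[
\tn{N(\widehat q)}\le\tn{W^{-1}z^\star-Mq}+\tn{\widehat q-q}\le R_1 .
\]
Thus $N(\widehat q)\in\Vc$. Also $\tn{W(M\widehat q+N(\widehat q))-z^\star}\le C\tn{\widehat q-q}$, so $\E\min_\Vc F\le\ell^\star+C/\sqrt m$.

In Step 2, the estimates are unbiased for the gradient of the convex function $F$ with respect to $\tip\cdot\cdot$, and their norms are at most $R_2=8\mu Q^{3/2}R_0$. With step size $R_1/(R_2\sqrt m)$, the standard bound for averaged projected SGD~\cite{nemirovski} is $\E[F(\overline v)\mid\widehat q]\le\min_\Vc F+R_1R_2/\sqrt m$. Hence $\E F(\overline v)\le\ell^\star+C/\sqrt m$.

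For Step 3, let $(z_j,o_j)$ be the exact image of $(\widehat q_j,\overline v_j)$ under~\eqref{eq:boost}. Then $F(\overline v)=\frac12\tn{z-x^*}^2\le C$ and $\E\tn{\widehat z-z}^2+\E\tn{\widehat o-o}^2\le C/m$. By~\eqref{eq:inv}, these pairs lie in the graph of some $D^\circ\in\Cc$. The tuple $D^\circ(\widehat z)$ is feasible for the last projection, so
\[
\tn{\widetilde o-D^\circ(\widehat z)}\le\tn{\widehat o-D^\circ(\widehat z)}\le\tn{\widehat o-o}+\tn{\widehat z-z}.
\]
As $\widehat D$ and $D^\circ$ are nonexpansive, $\tn{\widehat D(z)-o}\le\tn{\widehat o-o}+3\tn{\widehat z-z}$. We also have $Mz-o-c=W^{-1}(\widehat q-q)$. By~\eqref{eq:resid},
\[
\tn{\xbar(\widehat D)-z}\le Q\big(\mu\tn{\widehat q-q}+\tn{\widehat o-o}+3\tn{\widehat z-z}\big),
\]
and the right side has mean square at most $C/m$. Therefore $\E\,\ell(\widehat D)\le\ell^\star+C/\sqrt m$. Take $m=\lceil C^2/\epsilon^2\rceil$.
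\end{proof}

\begin{proof}[Proof of (b)]
Let $b=\lfloor(\kappa/(17\epsilon))^2\rfloor$, so that $\sqrt b\ge10/\kappa$. Let $e_1,\dots,e_{p/2},f,f'$ be an orthonormal basis of $\R^n$, and take $A_i=I$, so that $M=2I$. Draw independent uniform signs $\xi_{l,i}$ and put $\overline\xi_l=\frac1b\sum_i\xi_{l,i}$. The images are indexed by $(l,\pm)$, with
\[
y_{l\pm,i}=2e_l\pm\xi_{l,i}f,\qquad c_{l\pm}=2e_l\pm\overline\xi_lf,\qquad x^*_{l\pm}=e_l\pm f' .
\]

We first bound the optimum. Let $z_{l\pm}=\frac12c_{l\pm}\pm\frac\kappa4|\overline\xi_l|f'$ and $o_{l\pm}=2z_{l\pm}-c_{l\pm}=\pm\frac\kappa2|\overline\xi_l|f'$. For the same $l$, the two outputs differ by $\kappa|\overline\xi_l|$ and the inputs by at least $|\overline\xi_l|$. For different $l$, outputs differ by at most $\kappa$ and inputs by at least $\sqrt2$. So the pairs are contractive, and the $z_{l\pm}$ are the equilibria of some $D\in\Cc$. We have $\E\overline\xi_l^2=1/b$ and $\E\overline\xi_l^4\le3/b^2$, so H\"older's inequality gives $\E|\overline\xi_l|\ge1/\sqrt{3b}$. Thus
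\begin{equation}
\label{eq:lbopt}
\E\,\ell^\star\le\tfrac12\E\Big[\tfrac14\overline\xi_1^2+\big(1-\tfrac\kappa4|\overline\xi_1|\big)^2\Big]\le\frac12+\frac1{6b}-\frac\kappa{4\sqrt{3b}}\le\frac12-\frac\kappa{8\sqrt b}.
\end{equation}

Next, let $\widehat D$ be the output of the algorithm, and put
\[
\varphi_l(t)=\langle\Phi_{\widehat D}(2e_l+tf)-\Phi_{\widehat D}(2e_l-tf),f'\rangle .
\]
This function is odd. It is $2$-Lipschitz because $\Lip(\Phi_{\widehat D})\le1/(2-\kappa)$ when $M=2I$. Keeping only the $f'$ coordinate of the errors and using $(u\mp1)^2\ge1\mp2u$, we get $\ell(\widehat D)\ge\frac12-\frac1p\sum_l\varphi_l(\overline\xi_l)$.

A block evaluation depends on a single sign, and we may reveal that sign to the algorithm. Let $k_l$ be the number of distinct signs of group $l$ that are revealed, and let $X_l$ be their sum. The running sum is a martingale, so $\E X_l^2=\E k_l$. Given the transcript and the internal randomness, $\varphi_l$ is fixed and $\overline\xi_l-X_l/b$ is symmetric. The conditional mean of $\varphi_l(\overline\xi_l)$ is therefore at most $2|X_l|/b$. If the algorithm makes $m$ evaluations in expectation, the Cauchy--Schwarz inequality gives
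\[
\E\,\ell(\widehat D)\ge\frac12-\frac2{pb}\sum_l\sqrt{\E k_l}\ge\frac12-\frac{\sqrt{2m/p}}b .
\]
If $m\le\kappa^2pb/512$, this and~\eqref{eq:lbopt} give $\E[\ell(\widehat D)-\ell^\star]\ge\kappa/(16\sqrt b)>\epsilon$, a contradiction. So for some choice of the signs, the expected number of evaluations exceeds $\kappa^2pb/512=\Omega(\kappa^4p/\epsilon^2)$.
\end{proof}

\subsection{Technical Lemma for the Proof of Theorem 4}

\begin{lemma}
\label{lem:W}
There is a random matrix $\widehat W$ with $\E\widehat W=W$ and $\|\widehat W\|\le\sqrt Q$ that can be applied to a vector with $(\mu-1)/(1-\kappa^2)$ block evaluations in expectation.
\end{lemma}

\begin{proof}
Let $P_i=I-A_i^\Tsf A_i/\lambda$, so that $\|P_i\|\le1$, and let $P=\frac1b\sum_iP_i$. Then $M=\mu I-(\mu-1)P$ and $W=\varphi(P)$, where
\[
\varphi(t)=\big(\mu-\kappa-(\mu-1)t\big)^{-1/2}\big(\mu+\kappa-(\mu-1)t\big)^{-1/2}=\sum_{k\ge0}\varphi_kt^k .
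\]
The coefficients are nonnegative, the radius of convergence exceeds $1$, and $\varphi(1)=(1-\kappa^2)^{-1/2}\le\sqrt Q$. Draw $k$ with probability $\varphi_k/\varphi(1)$, draw independent uniform indices $i_1,\dots,i_k$, and set $\widehat W=\varphi(1)P_{i_1}\cdots P_{i_k}$. Then $\E\widehat W=\varphi(P)$ and $\E k=\varphi'(1)/\varphi(1)=(\mu-1)/(1-\kappa^2)$.
\end{proof}

\end{document}
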